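# Extended formulations and the SDP+RLT relaxation for nonconvex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much the relaxation that combines semidefinite programming (SDP) with the reformulation-linearization technique (RLT) improves when the feasible polytope is first written as the image of another polyhedron. Any number of auxiliary variables and linear constraints is allowed, and the objective is carried over by substitution. We show that some formulation is exact for all quadratic objectives if and only if the polytope has dimension at most three. Our main result concerns maximizing a quadratic without constant term over $[-1,1]^n$. The worst-case ratio of bound to optimum is known to be $\Theta(\log n)$ for the usual formulation. For the best formulation we prove that it is $\Theta(\log n/(\log\log n)^2)$.

## 1 Introduction

We study the problem

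$$\text{QP:}\qquad z^*=\max\{x^TQx+a^Tx:\ x\in P\},$$

where $P\subset\Re^n$ is a polytope and $Q$ is symmetric. Anstreicher [2] showed that imposing SDP and RLT constraints together can give much better bounds than imposing either family separately. When $P$ is a square the combination is exact for every objective ([2, Theorem 3], proved in [4]). For the three-dimensional box it is not, even with the triangle inequalities added [7]. Further cuts for that case are given in [5].

The analysis in [2] uses the invariance of both relaxations under invertible affine maps. Invariance fails for maps that are not invertible, so writing $P$ as a projection can change the bound. For RLT alone, Qiu and Yıldırım [17] showed that the formulation using convex combinations of vertices is at least as strong as the original one, and can be strictly stronger. Our aim is to find the limit of such improvements for SDP+RLT.

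For $P=[-1,1]^n$, let $z_0$ be the usual SDP+RLT bound. Its worst-case quality is known:

$$\sup_{Q,a:\ z^*>0} z_0/z^*=\Theta(\log n).\tag{1}$$

The upper estimate is due to Nemirovski, Roos and Terlaky [15]; a linear term is handled by one homogenizing variable. The lower estimate is due to Alon, Makarychev, Makarychev and Naor [1], whose SDP solutions satisfy the RLT constraints with $x=0$. Let $z_V$ be the best SDP+RLT bound over all formulations of the box by linear constraints. We prove that

$$\sup_{Q,a:\ z^*>0} z_V/z^*=\Theta\left(\frac{\log n}{(\log\log n)^2}\right).\tag{2}$$

Thus reformulation gains an unbounded factor over (1), but the gain is only of order $(\log\log n)^2$. The lower bound in (2) places no limit on the size of the formulation. This distinguishes it from results such as [12], which treat arbitrary semidefinite relaxations of bounded size.

In Sect. 2 we define the relaxations and identify the strongest one. In Sect. 3 we show that it is exact precisely up to dimension three. Sections 4 and 5 prove the upper and lower bounds in (2), and do not depend on Sect. 3. In Sect. 6 we extend the lower bound to convex formulations and to RLT products of any fixed order.

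**Notation:** We write $\tilde x=\binom1x$, and $\tilde V$ for the matrix $V$ with a row of ones added on top. The vector of ones is $e$, the unit vectors are $e_i$, and $X\bullet Y=\operatorname{tr}(X^TY)$. A matrix is *doubly nonnegative* (DNN) if it is positive semidefinite (PSD) and has nonnegative entries. A symmetric $M$ is *strictly copositive* if $\lambda^TM\lambda>0$ for all nonzero $\lambda\ge0$. Unmarked norms are Euclidean or spectral, and logarithms are natural.

## 2 Formulations and their relaxations

A *formulation* $\mathcal F$ of $P$ consists of a polyhedron

$$P'=\{w\in\Re^d:\ c_j^T\tilde w\ge0,\ j=0,\dots,m\}$$

and an affine map, written $\tilde x=T\tilde w$, that takes $P'$ onto $P$. Constraint $0$ is the trivial inequality $1\ge0$, and equations are written as pairs of inequalities. Replacing $\tilde w\tilde w^T$ by a matrix $\tilde Y$ gives the relaxation

$$\begin{aligned}\text{SDP+RLT}(\mathcal F):\quad\max\ \ &Q\bullet X+a^Tx\\ \text{s.t.}\ \ &\tilde X=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}=T\tilde YT^T,\\ &c_i^T\tilde Yc_j\ge0,\quad 0\le i,j\le m,\\ &\tilde Y\succeq0.\end{aligned}$$

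Let $\mathcal R(\mathcal F)$ be the set of feasible $\tilde X$. For a box described by its bounds this is the SDP+RLT relaxation of [2]. The *vertex formulation* is $x=V\lambda$, $\lambda\ge0$, $e^T\lambda=1$, where the columns of $V$ are the vertices of $P$.

A relaxation is exact for all objectives precisely when its feasible set equals $\mathcal H(P)=\operatorname{conv}\{\tilde x\tilde x^T:x\in P\}$. We also define

$$\mathcal D(P)=\{\tilde V\Lambda\tilde V^T:\ \text{the columns of $V$ lie in $P$},\ \Lambda\text{ is DNN},\ e^T\Lambda e=1\},$$

where $V$ may have any finite number of columns.

**Lemma 1** *Every formulation satisfies $\mathcal H(P)\subseteq\mathcal D(P)\subseteq\mathcal R(\mathcal F)$. For the vertex formulation, $\mathcal R(\mathcal F)=\mathcal D(P)$.*

*Proof* Diagonal matrices $\Lambda$ give the first inclusion. For the second, choose a preimage $w_u\in P'$ of each column of $V$, and set

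$$\tilde Y=\sum_{u,v}\Lambda_{uv}\tilde w_u\tilde w_v^T.\tag{3}$$

Then $T\tilde YT^T=\tilde V\Lambda\tilde V^T$. We have $\tilde Y\succeq0$ because $\Lambda\succeq0$, and $c_i^T\tilde Yc_j\ge0$ because $\Lambda\ge0$.

In the vertex formulation, let $\Lambda$ be the matrix replacing $\lambda\lambda^T$. The constraints imply that $\Lambda$ is DNN, $\Lambda e=\lambda$ and $e^T\lambda=1$. Hence $\tilde X=\tilde V\Lambda\tilde V^T\in\mathcal D(P)$. □

It follows that $z_V$ is the maximum of $Q\bullet X+a^Tx$ over $\mathcal D(P)$.

## 3 Exactness in low dimension

In this section we determine how far reformulation extends [2, Theorem 3]. Diananda [9] proved that a copositive matrix of order at most four is the sum of a PSD matrix and a nonnegative matrix. We need a version with rank in place of order, and include a proof.

**Lemma 2** *Let $M$ be strictly copositive, with at most one negative eigenvalue or at most two positive eigenvalues. Then $M$ is the sum of a PSD matrix and a nonnegative matrix.*

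*Proof* Write $\langle\lambda,\lambda'\rangle=\lambda^TM\lambda'$ and $\langle\lambda,\lambda\rangle=\|p(\lambda)\|^2-\|r(\lambda)\|^2$, where $p$ and $r$ are linear.

In the first case we may take $r$ scalar. On the unit simplex $\|p\|>|r|$. By the minimax theorem there are $b,c$ of norm at most one such that the linear forms $\ell_1=b^Tp-r$ and $\ell_2=c^Tp+r$ are positive on the simplex. Their coefficients are therefore positive. At any point where $\ell_1\ell_2\ge0$, the number $r$ lies between $b^Tp$ and $-c^Tp$, so $\langle\lambda,\lambda\rangle\ge0$. The S-lemma [16] gives $\eta\ge0$ such that the form $\langle\lambda,\lambda\rangle-\eta\ell_1\ell_2$ is PSD, as required.

In the second case $p$ takes values in $\Re^2$. After a diagonal scaling we may assume $M_{ii}=1$. Note that

$$p(\lambda)=0\ \Rightarrow\ \langle\lambda,\lambda\rangle\le0.\tag{4}$$

By strict copositivity, the vectors $p_i=p(e_i)$ therefore lie in an open half-plane bounded by a line through the origin.

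Suppose $M_{ij}<1$. Since also $M_{ij}>-1$, the form is positive definite on the span of $e_i,e_j$, and (4) shows that $p_i,p_j$ are independent. For such pairs put $\theta_{ij}=\arccos M_{ij}\in(0,\pi)$, and write $i\prec j$ if $\det(p_i,p_j)>0$. We claim that

$$i\prec j\prec k\ \Rightarrow\ i\prec k\ \text{ and }\ \theta_{ik}\ge\theta_{ij}+\theta_{jk}.\tag{5}$$

Let $\alpha=\theta_{ij}$, $\beta=\theta_{jk}$, and

$$b=\frac{e_j\cos\alpha-e_i}{\sin\alpha},\qquad c=\frac{e_k-e_j\cos\beta}{\sin\beta}.$$

Then $\langle b,b\rangle=\langle c,c\rangle=1$ and $\langle b,e_j\rangle=\langle c,e_j\rangle=0$. Both $\det(p_j,p(b))$ and $\det(p_j,p(c))$ are positive, so $p(b-sc-te_j)=0$ for some $s>0$ and real $t$. By (4), $1+s^2+t^2\le2s\langle b,c\rangle$, and hence $\langle b,c\rangle\ge1$.

It follows that $\langle c-b,c-b\rangle\le0$. But $c-b$ is a positive multiple of $e_i\sin\beta+e_k\sin\alpha-e_j\sin(\alpha+\beta)$, so strict copositivity forces $\alpha+\beta<\pi$. Moreover

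$$M_{ik}=\cos\alpha\cos\beta-\langle b,c\rangle\sin\alpha\sin\beta\le\cos(\alpha+\beta).$$

The half-plane property gives $\det(p_i,p_k)>0$, which proves (5).

Set $\tau_j=\max\{\theta_{ij}:i\prec j\}$, with $\tau_j=0$ if there is no such $i$. If $j\prec k$, then (5) gives $\theta_{jk}\le\tau_k-\tau_j<\pi$. If $j$ and $k$ are not comparable, then $M_{jk}\ge1$. Thus $M_{jk}\ge\cos(\tau_k-\tau_j)$ for all $j,k$, and the matrix of these cosines is PSD. □

**Theorem 3** *A polytope $P$ has a formulation whose SDP+RLT relaxation is exact for every quadratic objective if and only if $\dim P\le3$. In that case the vertex formulation is exact.*

*Proof* We may assume that $\dim P=n$. By Lemma 1 we must decide when $\mathcal D(P)=\mathcal H(P)$.

Let $n\le3$, and suppose that $\tilde X=\tilde V\Lambda\tilde V^T\in\mathcal D(P)\setminus\mathcal H(P)$. By separation there is a symmetric $B$ with $B\bullet\tilde X<0$ and $\tilde x^TB\tilde x>0$ on $P$. The matrix $M=\tilde V^TB\tilde V$ is strictly copositive of rank at most four, so Lemma 2 applies. Then $B\bullet\tilde X=M\bullet\Lambda\ge0$, a contradiction.

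Let $n\ge4$. The $5\times5$ Horn matrix is copositive and has negative inner product with some DNN matrix [11]. Padding with zeros and adding a small multiple of $I$, we obtain a strictly copositive $M$ and a DNN matrix $\Lambda$, both of order $n+1$, with $M\bullet\Lambda<0$.

Choose faces $\emptyset=P_{-1}\subset P_0\subset\dots\subset P_n=P$ with $\dim P_j=j$, and vertices $v_j\in P_j\setminus P_{j-1}$. Let $V=(v_0,\dots,v_n)$ and $\Delta=\operatorname{Diag}(1,\tau,\dots,\tau^n)$. For any vertex $v\in P_j\setminus P_{j-1}$, component $j$ of $\tilde V^{-1}\tilde v$ is positive and the later components vanish. Hence $y_v=\tau^{-j}\Delta\tilde V^{-1}\tilde v$ tends to a positive multiple of $e_j$ as $\tau\to\infty$.

Strict copositivity is an open condition, so the matrix $(y_v^TMy_{v'})$, indexed by all vertices, is strictly copositive for large $\tau$. Therefore $B=\tilde V^{-T}\Delta M\Delta\tilde V^{-1}$ satisfies $\tilde x^TB\tilde x>0$ on $P$. However $B$ has negative inner product with $\tilde V\Delta^{-1}\Lambda\Delta^{-1}\tilde V^T$, a positive multiple of which lies in $\mathcal D(P)$. □

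Exact representations in dimension three were obtained in [4] by triangulating $P$ and taking a disjunction. Theorem 3 shows that the disjunction can be avoided. For the three-dimensional box, ordinary SDP+RLT in eight variables is exact.

## 4 Improving the logarithmic ratio

From now on $P=[-1,1]^n$. A DNN matrix defines a reversible Markov chain with nonnegative eigenvalues. We round a relaxed solution by applying a polynomial in this chain. The polynomial approximates the square root from below, and comes from the classical Jackson kernel.

**Lemma 4** *For odd $k\ge3$ there is a real polynomial $p$ with $p(1)=1$, whose coefficients have absolute sum at most $34^k$, such that $0\le t-p(t)^2\le3/k^2$ on $[0,1]$.*

*Proof* Let $T_k$ be the Chebyshev polynomial and $J(s)=(T_k(s)/s)^4$. This is an even polynomial whose coefficients have absolute sum at most $(1+\sqrt2)^{4k}<34^k$. Since $|T_k(s)|=|\sin(k\arcsin s)|$, we have $J(s)\le s^{-4}$ on $(0,1]$ and $J(s)\ge(2k/\pi)^4$ on $[0,1/k]$. Thus $\int_0^1J\ge k^3/7>1$.

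Put $g(s)=\int_0^sJ\big/\int_0^1J$, and define $p$ by $p(s^2)=sg(s)$. The first two assertions follow. On $(0,1]$ we have $0\le g\le1$ and $1-g(s)\le7/(3k^3s^3)$. Therefore

$$0\le s^2-p(s^2)^2\le s^2\min\{1,5(ks)^{-3}\}\le 5^{2/3}/k^2<3/k^2.\qquad\square$$

**Theorem 5** *For $P=[-1,1]^n$, every $Q$ and $a$, and every odd $k\ge3$,*

$$z_V\le34^{2k}z^*+\frac3{k^2}z_0.$$

*Consequently $z_V\le Cz^*\log n/(\log\log n)^2$ for all large $n$, where $C$ is an absolute constant.*

*Proof* Let $X=V\Lambda V^T$ and $x=V\lambda$, with $\lambda=\Lambda e$, define a point of $\mathcal D(P)$. After deleting zero rows and columns we may assume $\lambda>0$. Put

$$\Delta=\operatorname{Diag}(\lambda),\qquad S=\Delta^{-1}\Lambda,\qquad\hat S=\Delta^{-1/2}\Lambda\Delta^{-1/2}.$$

The matrix $S$ is row stochastic and similar to $\hat S\succeq0$, so the eigenvalues of $\hat S$ lie in $[0,1]$. Let $p$ be as in Lemma 4, and let $U=Vp(S)^T$ and $M=34^k$. All powers of $S$ are stochastic, so the entries of $U$ have absolute value at most $M$. Since $S^T\lambda=\lambda$, we have $U\lambda=x$. Define

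$$X_1=U\Delta U^T=V\Delta^{1/2}p(\hat S)^2\Delta^{1/2}V^T.$$

The columns of $\pm U/M$ lie in $P$. Averaging the objective over them with weights $\lambda$, for the better choice of sign, gives $M^{-2}Q\bullet X_1+M^{-1}|a^Tx|\le z^*$. Hence

$$Q\bullet X_1+a^Tx\le M^2z^*.\tag{6}$$

The remainder is $X_2=X-X_1=V\Delta^{1/2}(\hat S-p(\hat S)^2)\Delta^{1/2}V^T$. By Lemma 4, $0\preceq(k^2/3)X_2\preceq V\Delta V^T$. The matrix $(k^2/3)X_2$ is therefore PSD with all entries in $[-1,1]$. Paired with the zero vector it is feasible for the usual SDP+RLT relaxation, so $Q\bullet X_2\le3z_0/k^2$. Adding (6) proves the first assertion.

For the second, take the largest odd $k\le(\log\log n)/15$. Then $34^{2k}\le\sqrt{\log n}$, and (1) completes the proof. □

The vertex formulation has exponential size, so Theorem 5 does not give a polynomial-time algorithm. It does apply to each instance separately: a large ratio $\gamma=z_0/z^*$ is always reduced to $O(\gamma/\log^2\gamma)$.

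## 5 A lower bound for all formulations

In this section we show that the order in Theorem 5 is best possible.

**Theorem 6** *There is an absolute constant $c>0$ such that, for all large $n$, there is a symmetric $Q$ with $z^*=\max\{x^TQx:x\in[-1,1]^n\}>0$ for which the SDP+RLT bound of every formulation of $[-1,1]^n$ is at least*

$$c\,\frac{\log n}{(\log\log n)^2}\,z^*.$$

The example uses a DNN matrix $K$ built from a Ramanujan graph. We show that $K$ is not a sum of outer products of nearly sparse vectors. The closest earlier result that we know is that of Bandeira, Mixon and Steinerberger [6]. They construct PSD matrices $A$ of order $N$ such that $A=\sum x_ix_i^T$ forces $\sum\|x_i\|_1^2\ge c\sqrt N\sum|A_{uv}|$. Like them, we separate the large and small entries of a vector. The use of PSD kernels on trees inside graphs of large girth is familiar from [8].

Throughout this section

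$$L=(\log n)/17,\qquad R=\log L,\qquad D=\lceil L^{1/4}\rceil,$$

and asymptotic notation refers to $L\to\infty$.

We need two published facts. The first is due to Lubotzky, Phillips and Sarnak [14]. For each prime $r\equiv1\pmod{20}$ there is a 6-regular Cayley graph with $N=r(r^2-1)/2$ vertices, girth at least $2\log_5r$, and no adjacency eigenvalue below $-2\sqrt5$. For large $L$ there is such a prime in $[e^L,e^{2L}]$. The graph then has girth at least $L$, and $N\le e^{6L}$. Let $A$ be its adjacency matrix, and define

$$K=2\sqrt5\,I+A,\qquad W=R^{3/2}(I+R^2K)^{-1}.$$

The matrix $K$ is DNN with row sums $\kappa=6+2\sqrt5<11$. In particular

$$\|W\|\le R^{3/2},\qquad\|W^{-1}\|\le R^{-3/2}(1+11R^2).\tag{7}$$

The second fact concerns the infinite 6-regular tree [10, Chap. II]. Let $K_\infty$ be its adjacency operator plus $2\sqrt5I$, and let $d(u,v)$ denote distance. The spherical functions, as polynomials in $t$, are

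$$\phi_0=1,\qquad\phi_1=(t-2\sqrt5)/6,\qquad5\phi_{j+1}=(t-2\sqrt5)\phi_j-\phi_{j-1}.$$

For every polynomial $p$,

$$p(K_\infty)_{uv}=\int p(t)\phi_{d(u,v)}(t)m(t)\,dt,\qquad m(t)=\frac{3\sqrt{t(4\sqrt5-t)}}{\pi(36-(t-2\sqrt5)^2)},\tag{8}$$

where $m=0$ outside $[0,4\sqrt5]$. The kernel $\phi_{d(u,v)}(t)$ is PSD for real $t$ with $|t-2\sqrt5|\le6$. Also $|\phi_j(t)|\le1$ for complex $t$ with $|t|+|t-4\sqrt5|\le12$, and so in particular for $|t|\le1$. It is essential below that the kernel remains PSD for slightly negative $t$, outside the spectrum of $K_\infty$.

Put $\rho(s)=Rm(s/R^2)$ for $s\ge0$. From (8) there are absolute constants $c_0,c_1,c_2>0$ with

$$\rho(s)\le c_2\sqrt s,\qquad\rho(s)\ge c_1\sqrt s\ \text{ for }s\le R^2,\qquad\rho(s)\to c_0\sqrt s\ \text{ locally uniformly}.\tag{9}$$

Call $y\in\Re^N$ *clustered* if its support is partitioned into sets, called clusters, that lie in balls of radius $L/5$ and are at pairwise distance greater than $D$. For such $y$ define

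$$g_y(t)=\sum_{\text{clusters }E}\ \sum_{u,v\in E}y_uy_v\phi_{d(u,v)}(t).$$

**Lemma 7** *Let $L$ be large and $y$ clustered. Then $g_y\ge0$ on $[-1,4\sqrt5]$, and $|g_y(t)|\le\|y\|_1^2$ for complex $|t|\le1$. For each fixed Lipschitz function $\chi$ on $[0,\infty)$, uniformly in $y$,*

$$R^5y^T\chi(R^2K)y=\int_0^\infty\chi(s)R^2g_y(s/R^2)\rho(s)\,ds+o(1)\|y\|^2.\tag{10}$$

*Proof* By the girth bound, a ball of radius $L/5+D$ is isomorphic to a ball in the tree, and the isomorphism preserves distances within the concentric ball of radius $L/5$. The first two assertions therefore follow from the properties of $\phi_j$.

If $\deg p\le D$, then $p(K)$ has no nonzero entries between different clusters, and agrees with $p(K_\infty)$ within a cluster. Thus $y^Tp(K)y=\int pg_ym$, and in particular $\int g_ym=\|y\|^2$.

The function $R^5\chi(R^2t)$ has Lipschitz constant $O(R^7)$. By Jackson's theorem it is within $O(R^7/D)=o(1)$ of a polynomial of degree at most $D$, uniformly on $[0,11]$. Using this polynomial and substituting $s=R^2t$ gives (10). □

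By vertex transitivity the diagonal entries of $W^2$ have a common value $\sigma^2$. Taking $y=e_u$ and $\chi(s)=(1+s)^{-2}$ in (10), and using (9), shows that $\sigma^2=O(1)$.

We measure approximate sparsity by the norm

$$\nu(x)=\min\{R^{-2}\|y\|_1+\sqrt L\,\|Wz\|:\ x=y+z\},\qquad x\in\Re^N.$$

The next lemma supplies the points of the box that will be used in the example.

**Lemma 8** *There is an absolute constant $c>0$ such that, for large $L$, some $n\times N$ matrix $F$ with entries in $[-1,1]$ satisfies $\|Fx\|_\infty\ge c\,\nu(x)$ for all $x$.*

*Proof* Let $\xi$ be a standard Gaussian vector in $\Re^N$, and put $f(\xi)=\sin(W\xi)$, componentwise. Fix $x$ with $\nu(x)=1$, and let $x=y+z$ attain the minimum. The norm $\nu$ is the support function of

$$\{Wh:\ \|h\|\le\sqrt L,\ \|Wh\|_\infty\le R^{-2}\},$$

so $b^Tx=1$ for some $b=Wh$ in this set. By (7),

$$|x^T(\sin b-b)|\le\frac{R^{-4}}6\left(R^{-2}\|y\|_1+\|b\|\|z\|\right)\le\frac{1+11R^2}{6R^4}\le\frac12.$$

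Since $\mathbb Ef(\xi+h)=e^{-\sigma^2/2}\sin b$, we obtain $\mathbb E\,x^Tf(\xi+h)\ge4c$ for an absolute constant $c>0$.

From (7) and $N\le e^{6L}$ we also have $\|x'\|_1\le e^{4L}\nu(x')$ for every $x'$. Thus $|x^Tf|\le e^{4L}$, and

$$\Pr\{x^Tf(\xi+h)\ge2c\}\ge2ce^{-4L}.$$

The density of $\xi+h$ relative to $\xi$ has second moment $e^{\|h\|^2}\le e^L$. By the Cauchy–Schwarz inequality,

$$\Pr\{x^Tf(\xi)\ge2c\}\ge4c^2e^{-9L}\ge e^{-10L}.$$

Take the $n=e^{17L}$ rows of $F$ to be independent copies of $f(\xi)$. With $\delta=ce^{-4L}$, the unit sphere of $\nu$ has a $\delta$-net in the norm $\nu$ of size at most $(3/\delta)^N$. The probability that $\|Fx\|_\infty<2c$ at some point of the net is at most $\exp(5Le^{6L}-e^{7L})<1$. Choose $F$ for which this does not occur. Since $\|F(x-x')\|_\infty\le e^{4L}\nu(x-x')$, we have $\|Fx\|_\infty\ge c$ on the whole sphere. □

**Lemma 9** *There is an absolute constant $c>0$ such that, for large $L$, every finite decomposition $K=\sum_ix_ix_i^T$ satisfies $\sum_i\nu(x_i)^2\ge cNL/R^2$.*

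*Proof* Otherwise there are decompositions with $\sum\nu(x_i)^2=o(NL/R^2)$ along a sequence $L\to\infty$. We can then write $x_i=y_i+z_i$ with

$$\sum_i\|y_i\|_1^2\le NL^2,\qquad\sum_i\|Wz_i\|^2=o(N/R^2).\tag{11}$$

By (7), $\sum\|z_i\|^2=o(N)$. Since $\sum\|x_i\|^2=\operatorname{tr}K=2\sqrt5N$, it follows that $\sum\|y_i\|^2=O(N)$.

*Step 1: the $y_i$ may be assumed clustered.* We use ball growing, as in [13]. Consider one nonzero $y=y_i$, and let $\eta=\|y\|_1$. First discard the entries of absolute value less than $\eta/L^3$. Their squares sum to at most $\eta^2/L^3$.

Define the weight of a set to be the sum of $y_u^2$ over its remaining entries. Choose a remaining entry $u$, and let $B_j$ be the ball of radius $jD$ about $u$. Take the least $j\ge0$ for which the weight of $B_{j+1}$ is at most $1+L^{-1/4}$ times that of $B_j$. These weights lie between $\eta^2/L^6$ and $\eta^2$, so $j=O(RL^{1/4})$ and $jD\le L/5$. Make the remaining entries in $B_j$ a cluster, discard those in $B_{j+1}\setminus B_j$, and repeat on the entries outside $B_{j+1}$.

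The resulting vector is clustered. The discarded part has squared norm at most $L^{-3}\|y\|_1^2+L^{-1/4}\|y\|^2$, which sums over $i$ to $O(NL^{-1/4})$. Move the discarded parts into the $z_i$. Since $\|W\|^2L^{-1/4}=o(R^{-2})$, both (11) and $\sum\|y_i\|^2=O(N)$ remain true.

*Step 2: a polynomial that approximates $s$.* Define

$$G(s)=\frac{R^2}N\sum_ig_{y_i}(s/R^2).$$

By Lemma 7 and (11),

$$G\ge0\ \text{ on }[-R^2,4\sqrt5R^2],\qquad|G(s)|\le R^2L^2\le e^{3R}\ \text{ for }|s|\le R^2.\tag{12}$$

Let $\chi$ be either $(1+s)^{-3}$ or a fixed nonnegative Lipschitz function with compact support. Put $Z=R^5\chi(R^2K)$. Then $0\preceq Z\preceq C_\chi R^2W^2$, so (11) gives $N^{-1}\sum z_i^TZz_i\to0$. Applying (10) to the unit vectors and the function $s\chi(s)$, and using (9) with dominated convergence, gives

$$N^{-1}\sum_ix_i^TZx_i=N^{-1}\operatorname{tr}(ZK)\to c_0\int_0^\infty\chi(s)s^{3/2}\,ds.$$

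By the triangle inequality for the seminorm defined by $Z$, the quantity $N^{-1}\sum y_i^TZy_i$ has the same limit. Applying (10) to the $y_i$, we conclude that

$$\int_0^\infty\chi(s)G(s)\rho(s)\,ds\to c_0\int_0^\infty\chi(s)s^{3/2}\,ds.\tag{13}$$

*Step 3: the polynomials $G$ are uniformly bounded on compact subsets of $\mathbb C$.* Let $U(\zeta)=\log^+|G(\zeta^2)|$, a continuous subharmonic function. Put $\omega(b)=b^2(1+b^2)^{-3}\le1$. By (9), (12), and (13) with $\chi=(1+s)^{-3}$, we have $\int_{-R}^RG(b^2)\omega(b)\,db=O(1)$. Since $U(b)\le G(b^2)\omega(b)+\log(1/\omega(b))$ on this interval,

$$\int_{-R}^R\frac{U(b)}{1+b^2}\,db=O(1).\tag{14}$$

For $\zeta=\alpha+\mathrm i\beta$ with $\beta>0$ and $|\zeta|<R$, the maximum principle gives

$$U(\zeta)\le\frac1\pi\int_{-R}^R\frac{\beta\,U(b)}{(\alpha-b)^2+\beta^2}\,db+\frac{6R}\pi\arg\frac{R+\zeta}{R-\zeta}.\tag{15}$$

Indeed, both terms on the right are bounded, nonnegative and harmonic in the half-disk. The first has boundary values $U$ on the open diameter. The second equals $3R$ on the open arc, where $U\le3R$ by (12).

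Fix $r>0$. For $|\alpha|\le r$ and $0<\beta\le r$, the second term in (15) is bounded independently of $L$. Also

$$\int_{-r}^r\frac{\beta\,d\alpha}{(\alpha-b)^2+\beta^2}\le\frac{C_r}{1+b^2}.$$

By (14), (15) and $U(\bar\zeta)=U(\zeta)$, the area integral of $U$ over $[-r,r]^2$ is bounded independently of $L$. The sub-mean inequality then bounds $U$ on $|\zeta|\le r/2$. Since $r$ is arbitrary, this completes Step 3.

By Montel's theorem a subsequence of the $G$ converges locally uniformly to an entire function $G_\infty$. By (9) and (13), $G_\infty(s)=s$ for $s>0$, and hence for all $s$. But (12) gives $G_\infty(-1)\ge0$, a contradiction. □

*Proof of Theorem 6* With $F$ from Lemma 8, put

$$V=(F,\,-F),\qquad\Lambda=\frac1{2\kappa N}\begin{pmatrix}K&0\\0&K\end{pmatrix}.\tag{16}$$

These define a point of $\mathcal D(P)$ with $x=V\Lambda e=0$ and $X=FKF^T/(\kappa N)$.

Suppose that $X=\gamma\sum_i\theta_iv_iv_i^T$, where $\gamma>0$, $v_i\in P$, $\theta_i>0$ and $\sum\theta_i=1$. Each $v_i$ lies in the range of $X$, and hence in that of $F$. We may therefore write $\sqrt{\gamma\kappa N\theta_i}\,v_i=Fx_i$. The matrix $F$ is injective by Lemma 8, so $K=\sum x_ix_i^T$. Lemmas 8 and 9 now give

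$$\gamma\kappa N\ge\sum_i\|Fx_i\|_\infty^2\ge c'NL/R^2$$

for an absolute constant $c'>0$.

Consequently, for $\gamma=c'L/(2\kappa R^2)$, the matrix $X/\gamma$ lies outside the compact convex set $\operatorname{conv}\{vv^T:v\in P\}$. Separation gives a symmetric $Q$ with

$$Q\bullet X>\gamma z^*.\tag{17}$$

Here $z^*>0$, since otherwise $z^*=0$, $Q\preceq0$ and $Q\bullet X\le0$. By Lemma 1 the point $(0,X)$ is feasible for the relaxation of every formulation. Finally, $\gamma$ has order $\log n/(\log\log n)^2$. □

Theorems 5 and 6 together prove (2).

## 6 Convex formulations and higher-order products

The example survives several standard strengthenings. Suppose first that the description of $P'$ also uses convex quadratic inequalities and linear matrix inequalities. The matrix (3) satisfies the linearization of each convex quadratic inequality $h(w)\le0$. Indeed $\Lambda\preceq\operatorname{Diag}(\Lambda e)$, so the linearized value is at most $\sum_u(\Lambda e)_uh(w_u)\le0$. For two constraints $A_1(w)\succeq0$ and $A_2(w)\succeq0$, the linearized Kronecker product [3] equals $\sum\Lambda_{uv}A_1(w_u)\otimes A_2(w_v)$, which is PSD. Theorem 6 therefore holds for these relaxations as well.

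Another option mentioned in [2] is to use RLT products of higher order [18]. Let $\mathcal F$ be a formulation as in Sect. 2, and let $k\ge2$ be even. Its *order-$k$ relaxation* maximizes the linearized objective over linear functionals $\mathcal L$ on polynomials in $w$ of degree at most $k$. We require that $\mathcal L(1)=1$, and that $\mathcal L$ be nonnegative on all squares and on all products of at most $k$ constraints.

**Theorem 10** *For $Q$ and $c$ from the proof of Theorem 6, every even $k\ge2$, and every formulation of $[-1,1]^n$, the order-$k$ bound is at least*

$$\frac c{k-1}\,\frac{\log n}{(\log\log n)^2}\,z^*.$$

*Proof* Take $V$ and $\Lambda$ from (16), and choose preimages $w_u\in P'$ of the columns of $V$. Let $\xi$ be a centered Gaussian vector with covariance $\Lambda$. For a polynomial $p$ of degree at most $k$, let $\tilde p$ be its homogenization to degree $k$, and set

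$$\mathcal L(p)=\frac1{(k-1)!!}\,\mathbb E\,\tilde p\Big(\sum_u\xi_u\tilde w_u\Big).$$

The homogenizing coordinate $e^T\xi$ is standard normal, so $\mathcal L(1)=1$. Squares homogenize to squares. A product of constraints becomes a polynomial in $\xi$ with nonnegative coefficients, and its expectation is nonnegative by Wick's formula because $\Lambda\ge0$. Thus $\mathcal L$ is feasible.

Since $V\Lambda e=0$, the vector $V\xi$ is independent of $e^T\xi$. The objective value is therefore

$$\frac{\mathbb E(e^T\xi)^{k-2}}{(k-1)!!}\,Q\bullet X=\frac{Q\bullet X}{k-1},$$

and (17) completes the proof. □

The order-$k$ relaxation is at least as strong as SDP+RLT, so Theorems 5 and 10 show that (2) remains true for each fixed even $k$. Our argument does not cover the localizing matrices of the Lasserre hierarchy, which arise from products of constraints with squares. We also do not know whether a formulation of polynomial size can attain the ratio in (2).
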